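\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Av}{\operatorname{Av}}
\newenvironment{pf}{\noindent\textit{Proof.} }{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\Large \textbf{The exact price of asymptotic normality for estimators of kernel conditional mean dependence}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We determine how precise an estimator of the kernel-based conditional mean dependence measure can be if its studentized version is to be normal under both the null hypothesis and the alternatives. Let the kernel and the response be bounded. Suppose that the normal approximation has error at most $\eps_n$ under every law, where $\eps_n\to0$ and $\log(1/\eps_n)=o(n)$. We find the asymptotically smallest standard error, with its exact constant, and construct a randomized estimator that attains it at all laws simultaneously. Under conditional mean independence it is $\lambda\sqrt{2\log(1/\eps_n)}/n$, where $\lambda$, assumed positive, is the largest eigenvalue of a covariance operator. Under a fixed nondegenerate alternative it is the standard error of the plug-in estimator. One formula covers both cases and the transition between them. We also show that normality under root-$n$ local alternatives leaves the Wald test with no power against them.

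\bigskip

\noindent\textbf{AMS subject classifications:} 62E20, 62G20, 46E22.

\noindent\textbf{Key words:} Asymptotic normality; Conditional mean dependence; Degenerate functional; Efficiency bound; Kernel method; Wald statistic.

\section{Introduction}

Whether a predictor $X$ affects the mean of a response $Y$ can be decided from a nonnegative measure that vanishes exactly when $\E(Y|X)=\E(Y)$. Examples are the martingale difference divergence of Shao and Zhang (2014), its functional version in Lee et al.\ (2020), and the kernel-based conditional mean dependence measure (KCMD) of Lai et al.\ (2021). These measures are squared norms. Their usual estimators are therefore normal on the scale $n^{-1/2}$ under a typical alternative, but converge to weighted sums of chi-square variables on the scale $n^{-1}$ under the null hypothesis.

One would prefer an estimate and a standard error to which the normal table applies in all cases. Ahmad (1993) obtained normal null limits by inserting weights into goodness-of-fit statistics. Makigusa and Naito (2020) and Balogoun et al.\ (2021) applied this idea to maximum mean discrepancies, and Manfoumbi Djonguet and Nkiet (2022), our starting point, applied it to KCMD. Related devices appear in model selection (Schennach and Wilhelm (2017)) and in variable importance (Williamson et al.\ (2023)). They have a cost. The weighted estimator of KCMD has null fluctuations of order $n^{-1/2}$ instead of $n^{-1}$ whenever its normal limit is nondegenerate, and its variance under alternatives is in general inflated. This paper finds how much of that cost is necessary.

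Two lines of recent work come close to the question. Cross statistics (Kim and Ramdas (2024), Shekhar et al.\ (2023)) and martingale statistics (Laumann et al.\ (2026)) give kernel tests with a normal null limit, but do not provide a normal approximation that holds uniformly over alternatives. On the negative side, Menzel (2021) showed that the distribution of a possibly degenerate statistic need not be estimable uniformly; see also LeMinh (2026). Bei and Navjeevan (2026) obtained impossibility results for regular and quantile-unbiased estimation near points where the gradient of a parameter vanishes. To our knowledge, neither the best rate nor the best constant compatible with a given accuracy of the normal approximation has been identified.

We identify both for bounded kernels and responses. Let the error of the normal approximation be at most $\eps_n=e^{-r_n^2/2}$ under every law, with $r_n\to\infty$ and $r_n=o(\sqrt n)$. Then the smallest possible standard error is
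\[
\sup_{\|e\|\le1}\Big\{\frac{2}{\sqrt n}\ip{\theta}{\Omega^{1/2}e}+\frac{r_n}{n}\ip{e}{\Omega e}\Big\},
\]
up to a term negligible against $\|\theta\|/\sqrt n+r_n/n$. Here KCMD equals $\|\theta\|^2$, and $\Omega$ is the asymptotic covariance of the empirical version of $\theta$. For the Berry--Esseen accuracy $\eps_n=n^{-1/2}$, the best null scale is thus $\|\Omega\|\sqrt{\log n}/n$, and nothing need be lost under fixed nondegenerate alternatives.

The lower bound is a two-point change of measure, in the tradition of Bahadur (1960) and Brown and Low (1996). Most of the work lies in attaining it, since $\eps_n$ may be far smaller than any power of $n$. We randomize by means of a signed kernel that has the right expectation, an idea used by Lou et al.\ (2024, 2025) for reductions between statistical models. The new step is to randomize the standard error as well. This replaces an equation for the kernel by a differential inequality, which can be solved with the sharp constant.

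Section 2 fixes the notation, Section 3 states the results, and Section 4 contains the proofs.

\section{KCMD and Wald statistics}

Let $(X,Y)$ have law $P$ on a product $\mathcal X\times\mathcal Y$ of separable Hilbert spaces, with $\E\|Y\|^2<\infty$. Let $K$ be a measurable kernel on $\mathcal X$ with separable reproducing kernel Hilbert space $\mathcal H$. We always assume:

\medskip
\noindent$(\mathscr C_1)$: $K(x,x)\le1$ for all $x\in\mathcal X$.
\medskip

\noindent Put $\mu=\E(Y)$, $m_X=\E K(X,\cdot)$ and
\[
\zeta=(Y-\mu)\otimes\big(K(X,\cdot)-m_X\big),\qquad \theta=\E(\zeta),\qquad Q(P)=\|\theta\|_{\rm HS}^2 .
\]
Then $Q(P)$ is KCMD$(Y,X)$. For a characteristic kernel, $Q(P)=0$ is equivalent to conditional mean independence (Lai et al.\ (2021)). Let $\Omega$ be the covariance operator of $\zeta$, acting on the space of Hilbert--Schmidt operators, and set
\[
\lambda(P)=\|\Omega\|_{\rm op},\qquad \sigma^2(P)=4\ip{\theta}{\Omega\theta}.
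\]
By the delta method, $\sigma^2(P)$ is the asymptotic variance of the plug-in estimator of $Q(P)$.

A \emph{Wald pair} consists of statistics $\widehat Q_n\in\mathbb R$ and $\widehat s_n\in(0,\infty)$, computed from $n$ i.i.d.\ observations and possibly from auxiliary randomness. Its Wald statistic is
\[
T_n(P)=\frac{\widehat Q_n-Q(P)}{\widehat s_n}.
\]
Its Wald test rejects when $\widehat Q_n/\widehat s_n>z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. Weighted estimators, sample splitting and added noise all produce Wald pairs. We write $\Pp_P$ for probability when the observations have law $P$.

For the quantitative results, $\mathscr P$ denotes the set of \emph{all} laws of $(X,Y)$ with $\|Y\|\le1$ almost surely. Other known bounds on $Y$ and $K$ reduce to these by scaling. A Wald pair has \emph{accuracy} $(\eps_n)$ if, for all large $n$,
\[
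\sup_{P\in\mathscr P}\ \sup_{z\in\mathbb R}\big|\Pp_P(T_n(P)\le z)-\Phi(z)\big|\le\eps_n .
\]
Very small $\eps_n$ are relevant when many predictors are screened, since normal quantiles are then used far in the tails. We consider the following range:

\medskip
\noindent$(\mathscr C_2)$: $r_n:=\sqrt{2\log(1/\eps_n)}$ satisfies $r_n\to\infty$ and $r_n/\sqrt n\to0$.

\section{The optimal standard error}

The first result needs neither a bounded response nor a rate of convergence.

\begin{thm}\label{t1}
Assume $(\mathscr C_1)$. Let $Q(P_0)=0$, and let $f$ be a bounded function of $(X,Y)$ such that $\E f=0$, $\E f^2=1$ and $\E(f\zeta)\neq0$ under $P_0$. Put $dP_{n,h}=(1+hf/\sqrt n)\,dP_0$. Suppose that, for every $h\ge0$, $T_n(P_{n,h})$ converges in distribution to $\mathcal N(0,1)$ under $P_{n,h}$. Then, under every $P_{n,h}$, $n\widehat s_n\to\infty$ in probability and the power of the Wald test tends to $\alpha$.
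\end{thm}

So the scale $n^{-1}$ of the unmodified estimator cannot be kept. To describe what can be kept, define
\begin{equation}\label{sn}
\begin{aligned}
s_n(P)&=\sup_{\|e\|\le1}\Big\{\frac{2}{\sqrt n}\ip{\theta}{\Omega^{1/2}e}+\frac{r_n}{n}\ip{e}{\Omega e}\Big\},\\
b_n(P)&=\sqrt{\frac{Q(P)}{n}}+\frac{r_n}{n}.
\end{aligned}
\end{equation}
Clearly
\begin{equation}\label{sandwich}
\max\Big(\frac{\sigma(P)}{\sqrt n},\frac{\lambda(P)r_n}{n}\Big)\le s_n(P)\le\frac{\sigma(P)}{\sqrt n}+\frac{\lambda(P)r_n}{n},
\end{equation}
with equality on the right when $\theta$ is a leading eigenvector of $\Omega$. On $\mathscr P$ we have $Q\le1$ and $\lambda\le4$, so $s_n\le4b_n$.

\begin{thm}\label{t2}
Assume $(\mathscr C_1)$ and $(\mathscr C_2)$. Every Wald pair of accuracy $(\eps_n)$ satisfies, for all $\delta>0$,
\[
\sup_{P\in\mathscr P}\Pp_P\big(\widehat s_n<s_n(P)-\delta b_n(P)\big)\longrightarrow0 .
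\]
\end{thm}

This bound holds at every law, not only in the worst case. Our main result is that a single pair attains it everywhere.

\begin{thm}\label{t3}
Assume $(\mathscr C_1)$ and $(\mathscr C_2)$. There is a randomized Wald pair with the following properties.
\begin{enumerate}
\item[(i)] For all large $n$ and all $P\in\mathscr P$, the law of $T_n(P)$ under $P$ is within $\eps_n$ of $\mathcal N(0,1)$ in total variation.
\item[(ii)] For all $\delta>0$,
\[
\sup_{P\in\mathscr P}\Pp_P\big(|\widehat s_n-s_n(P)|>\delta b_n(P)\big)\longrightarrow0 .
\]
\end{enumerate}
\end{thm}

\begin{cor}\label{c1}
Assume $(\mathscr C_1)$ and $(\mathscr C_2)$, and let all laws below belong to $\mathscr P$.
\begin{enumerate}
\item[(a)] If $Q(P)=0$ and $\lambda(P)>0$, the estimator of Theorem \ref{t3} satisfies
\[
\frac{n\,\widehat Q_n}{\sqrt{2\log(1/\eps_n)}}\stackrel{\mathscr D}{\longrightarrow}\mathcal N\big(0,\lambda^2(P)\big).
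\]
\item[(b)] If $\sigma(P)>0$, it satisfies $\sqrt n\,(\widehat Q_n-Q(P))\stackrel{\mathscr D}{\longrightarrow}\mathcal N(0,\sigma^2(P))$.
\item[(c)] Let $\lambda(P_n)\to\lambda>0$ and $nQ(P_n)/r_n\to h\in[0,\infty)$. Under $P_n$, the power of any Wald test of accuracy $(\eps_n)$ has limit superior at most $\Phi(h/\lambda-z_\alpha)$. The power of the test from Theorem \ref{t3} converges to this value.
\end{enumerate}
\end{cor}

\noindent\textbf{Remark 1.} In the notation of Manfoumbi Djonguet and Nkiet (2022), the weighted estimator has asymptotic variance $\sigma^2(P)+4(w^2(\gamma)-1)\mathrm{Var}\,\mathcal V(X,Y)$ on the scale $n^{-1/2}$. For bounded responses, Corollary \ref{c1} shows that the second term can be removed. Their variance also vanishes under the null hypothesis when $\E(Y)=0$, so their studentization argument does not cover centered responses. Theorem \ref{t3}(i) has no nondegeneracy condition.

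\medskip
\noindent\textbf{Remark 2.} If $Y$ is the feature vector of a second kernel bounded by $1$, then $Q$ is the Hilbert--Schmidt independence criterion. The lower bounds only compare $P$ with laws having a bounded density with respect to $P$. Hence all the results hold for that criterion.

\medskip
\noindent\textbf{Remark 3.} Theorem \ref{t3} is an attainability result, and we make no claim about its use at moderate $n$. Its tuning constants are chosen by a diagonal argument, and with vanishing probability it returns a very large standard error. The lower bounds concern statistics of the form $T_n$ and say nothing against tests calibrated by the bootstrap.

\section{Proofs}

We write $|\cdot|$ for Hilbert norms and $r=r_n$. Let
\[
\xi=\big(Y\otimes K(X,\cdot),\,Y,\,K(X,\cdot)\big),
\]
an element of the direct sum $\HH$ of the three corresponding spaces. Components in $\HH$ carry superscripts. Let $m$ and $\Sigma$ be the mean and covariance operator of $\xi$. Then $Q(P)=F(m)$, where $F(m)=|m^1-m^2\otimes m^3|^2$. With $L\Delta=\Delta^1-\Delta^2\otimes m^3-m^2\otimes\Delta^3$, we have
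\begin{equation}\label{taylor}
\begin{aligned}
F(m+\Delta)-F(m)={}&2\ip{\theta}{L\Delta}+|L\Delta|^2\\
&-2\ip{\theta+L\Delta}{\Delta^2\otimes\Delta^3}+|\Delta^2\otimes\Delta^3|^2 .
\end{aligned}
\end{equation}
Since $L(\xi-m)=\zeta-\theta$, we have $\Omega=L\Sigma L^*$. By polar decomposition, $L\Sigma^{1/2}$ and $\Omega^{1/2}$ map unit balls onto the same set. Therefore
\begin{equation}\label{sn2}
s_n(P)=\sup_{e\in\HH,\,|e|\le1}\Big\{\frac2{\sqrt n}\ip{\theta}{L\Sigma^{1/2}e}+\frac rn|L\Sigma^{1/2}e|^2\Big\}.
\end{equation}
On $\mathscr P$ we have $|\xi|\le2$ and $\|L\|\le2$.

\subsection{Proof of Theorem \ref{t1}}

By \eqref{taylor}, $nQ(P_{n,h})\to h^2\kappa$, where $\kappa=|\E(f\zeta)|^2>0$. Under $P_0$ the log-likelihood ratio of the sample converges in distribution to $\mathcal N(-h^2/2,h^2)$, so the alternatives are contiguous.

Suppose that $n\widehat s_n$ does not tend to infinity under $P_0$. Since $T_n(P_0)$ is tight, there are $M<\infty$ and $c\in(0,1)$ such that, along a subsequence, the event $E_n=\{n\widehat s_n\le M,\ T_n(P_0)\le M\}$ has $P_0$-probability at least $c$. By the Neyman--Pearson lemma, along that subsequence,
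\[
\liminf\Pp_{P_{n,h}}(E_n)\ge\Phi(\Phi^{-1}(c)-h).
\]
On $E_n$ we have $T_n(P_{n,h})\le M-nQ(P_{n,h})/M$. The assumed normality gives $\Phi^{-1}(c)-h\le M-h^2\kappa/M$, which is false for large $h$.

Thus $n\widehat s_n\to\infty$ under $P_0$, and under $P_{n,h}$ by contiguity. It follows that $\widehat Q_n/\widehat s_n=T_n(P_{n,h})+o_p(1)$. \hfill$\square$

\subsection{Proof of Theorem \ref{t2}}

Suppose that, along a subsequence, there are laws $P=P_n$ under which $\widehat s_n<s_n-\delta b_n$ with probability at least $3c>0$. Fix $\gamma\in(0,1)$, and choose $e$ attaining the supremum in \eqref{sn2} to within $\gamma b_n$. Put $k=(\Sigma+\gamma^2I)^{-1/2}e$ and $f=\ip{k}{\xi-m}$. Then
\[
|f|\le4/\gamma,\qquad \E f^2\le1,\qquad \E(f\xi)=\Sigma k,\qquad|\Sigma k-\Sigma^{1/2}e|\le\gamma,
\]
the last because $0\le\sqrt t-t/\sqrt{t+\gamma^2}\le\gamma$ for $t\ge0$.

Let $\rho=(1-\gamma)r/\sqrt n$ and $dP'=(1+\rho f)\,dP$. For large $n$, $P'\in\mathscr P$. Apply \eqref{taylor} with $\Delta=\rho\Sigma k$. Its second line is $O(|\theta|\rho^2+\rho^3)=o(rb_n)$, so
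\[
Q(P')-Q(P)\ge r\big(s_n-C\gamma b_n-o(b_n)\big)
\]
with an absolute constant $C$. Choose $\gamma$ with $C\gamma<\delta$. For large $n$ the right side is at least $(r+\sqrt r)(s_n-\delta b_n)$.

The event $E=\{\widehat s_n<s_n-\delta b_n,\ T_n(P)\le\sqrt r\}$ has $P$-probability at least $2c$ for large $n$. On $E$ we have $T_n(P')\le-r$. Hence
\[
\Pp_{P'}(E)\le\Phi(-r)+\eps_n\le2e^{-r^2/2}.
\]
Under $P$, the log-likelihood ratio $\sum_i\log(1+\rho f(X_i,Y_i))$ has mean at least $-(1+o(1))(1-\gamma)^2r^2/2$ and variance $O(r^2)$. It therefore exceeds $-(1-\gamma)r^2/2$ with probability tending to one. This gives $\Pp_{P'}(E)\ge ce^{-(1-\gamma)r^2/2}$, a contradiction. \hfill$\square$

\subsection{Proof of Theorem \ref{t3}}

Fix $\delta\in(0,1/4]$. We construct a pair which, for all large $n$, satisfies (i) and
\begin{equation}\label{goal}
\sup_{P\in\mathscr P}\Pp_P\big(|\widehat s_n-s_n(P)|>C_0\delta b_n(P)\big)\le2\delta,
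\end{equation}
where $C_0$ is absolute. This suffices. If the pair for $\delta=1/j$ has these properties for $n\ge n_j$, with $n_j$ strictly increasing, use it for $n_j\le n<n_{j+1}$.

The standard error will be $s/t$, where $s$ comes from a pilot sample and $t\in[0,1]$ is random. At $t=0$ normality is easy to arrange, since the unknown $Q(P)$ drops out of $T_n(P)$. We move probability from $t=0$ to $t=1$ without changing the law of $T_n(P)$, leaving a little of it behind on the way. The main task is to show that the density left behind is nonnegative.

A small constant $\eta=\eta(\delta)>0$ is fixed in Step 6. All other constants, including those in $O(\cdot)$, depend only on $\delta$ and not on $\eta$. Every $o(\cdot)$ refers to $n\to\infty$ and is uniform in the law, the data and the variables in the stated ranges.

\subsubsection*{Step 1. Pilot sample and rescaling}

Let $\widehat P\in\mathscr P$ be the empirical law of $\lceil\delta n\rceil$ pilot observations. Denote by $m_0,\Sigma_0,\theta_0,L$ the quantities attached to it, and put $\Gamma=\Sigma_0^{1/2}$. The remaining observations are $\xi_1,\dots,\xi_N$. Let $\tilde s$ and $\tilde b$ be given by \eqref{sn} at $\widehat P$, with $n$ replaced by $N$ and $r$ unchanged. Set
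\[
\rho=\frac r{\sqrt N},\qquad s=\frac{\tilde s}{1-\delta}+\delta\tilde b,\qquad
G(v)=\frac{F(m_0+\rho v)-F(m_0)}{rs}.
\]
Then $\rho\to0$ and $rs\ge\delta(\rho|\theta_0|+\rho^2)$. Define
\[
G_0(v)=\ip gv+\beta|Lv|^2,\qquad g=\frac{2\rho L^*\theta_0}{rs},\qquad\beta=\frac{\rho^2}{rs}.
\]
Both $|g|$ and $\beta$ are $O(1)$. By \eqref{taylor}, $G-G_0$ is a sum of forms of degrees $2$, $3$ and $4$ with norms $O(\rho)$. By \eqref{sn2},
\begin{equation}\label{ball}
\sup_{|e|\le1}G_0(\Gamma e)=\tilde s/s\le1-\delta .
\end{equation}

The next lemma turns \eqref{ball} into an inequality between quadratic forms. It rests on the optimality condition for the trust region problem (Mor\'e and Sorensen (1983)).

\begin{lem}\label{l1}
There is $w\in[\delta,1]$ such that, with $\Lambda=(1+\delta/8)/(w(2-w))$,
\[
\Lambda\big(\ip g{\Gamma e}^2+2w\beta|L\Gamma e|^2\big)\le(1-3\delta/8)|e|^2\qquad(e\in\HH).
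\]
\end{lem}

\begin{pf}
We may work in a nonzero finite-dimensional subspace containing the range of $\Gamma$. Let $e_*$ maximize $G_0(\Gamma e)$ on its unit sphere. There is a multiplier $\ell_*$ such that $\Gamma g=2Be_*$, where $B=\ell_*I-\beta\Gamma L^*L\Gamma$. For unit vectors $e$,
\[
0\le G_0(\Gamma e_*)-G_0(\Gamma e)=\ip{e-e_*}{B(e-e_*)}.
\]
The multiples of such vectors $e-e_*$ are dense, so $B\succeq0$.

Put $w_*=\ip{\Gamma g}{e_*}=2\ip{e_*}{Be_*}$. By \eqref{ball}, $0\le w_*\le1-\delta$ and $\ell_*+w_*/2=G_0(\Gamma e_*)\le1-\delta$. The Cauchy--Schwarz inequality for $B$ gives $\ip{\Gamma g}e^2\le2w_*\ip e{Be}$. Hence, for $w=w_*+\delta$,
\[
\frac{\ip g{\Gamma e}^2}{2w}+\beta|L\Gamma e|^2\le\ell_*|e|^2\le\Big(1-\frac w2\Big)\Big(1-\frac\delta2\Big)|e|^2 .
\]
Multiply by $2w\Lambda=(1+\delta/8)/(1-w/2)$.
\end{pf}

We take the smallest such $w$, which is a measurable function of the pilot. Note that $1\le\Lambda\le2/\delta$.

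\subsubsection*{Step 2. A differential inequality}

We need a smooth even function $\ell$ on $\mathbb R$, equal to $-y^2/2$ near $0$, such that
\begin{equation}\label{ell}
-\Lambda\le\ell''\le0,\quad|\ell'|\le\Lambda w,\quad\ell'''=O(1),\quad
\ell(y)\le-\tfrac12\min(y^2,|y|).
\end{equation}
For a small $\iota=\iota(\delta)<\delta/4$, take $\ell(0)=\ell'(0)=0$ and let $-\ell''$ equal $1$ on $[0,\iota]$, $\Lambda$ on $[2\iota,w-\iota]$ and $0$ on $[w,\infty)$. Join these values by rescaled copies of a fixed smooth monotone transition. The first three properties are then clear, and so is the fourth for $|y|\le w-\iota$.

For $w-\iota\le y\le1$, compare $\ell$ with $\ell_0(y)=-\frac\Lambda2\big(y^2-(y-w)_+^2\big)$. The ratio $-\ell_0(y)/y^2$ is nonincreasing and equals $(1+\delta/8)/2$ at $y=1$. Also $\ell(y)\le\ell_0(y)+3\iota\Lambda y$. Since $y\ge\delta/2$, we get $\ell(y)\le-y^2/2$ when $\iota$ is small enough. For $y\ge1$ the bound follows by concavity.

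Next let $\chi(z)=2\tau\big(\sqrt{\tau^2+|z|^2}-\tau\big)$ with $\tau>0$. Then
\[
|\nabla\chi|\le2\tau,\qquad0\preceq\nabla^2\chi\preceq2I,\qquad0\le|z|^2-\chi(z)\le|z|^4/(4\tau^2).
\]
Put $H(v)=\ip gv+\beta\chi(Lv)$, so that $H\le G_0$. For $(v,a,t)\in\HH\times\mathbb R\times[0,1]$, write $y=a-tH(v)$ and define
\[
W(v,a,t)=(1+\eta t)\,\ell(y)-t(1+\eta)\Lambda w\,\big(G_0(v)-H(v)\big)-\eta t|v|^2 .
\]
From now on, subscripts $a$ and $t$ denote partial derivatives, and $\nabla$ acts on the variable in $\HH$. Since $\ell'\le\Lambda w$,
\begin{equation}\label{W1}
\begin{aligned}
W_t+G_0W_a&=\eta\ell(y)-\eta|v|^2+\big[(1+\eta t)\ell'(y)-(1+\eta)\Lambda w\big](G_0-H)\\
&\le\eta\big(\ell(y)-|v|^2\big).
\end{aligned}
\end{equation}
Moreover, using $\nabla^2H\succeq0$,
\begin{align*}
-\nabla^2W&=(1+\eta t)\big[-t^2\ell''(y)\nabla H\otimes\nabla H+t\ell'(y)\nabla^2H\big]\\
&\qquad+t(1+\eta)\Lambda w\nabla^2(G_0-H)+2\eta tI\\
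&\preceq(1+\eta)\Lambda\big(\nabla H\otimes\nabla H+2w\beta L^*L\big)+2\eta I .
\end{align*}
We have $|\nabla H-g|\le4\beta\tau$. By Lemma \ref{l1} we can therefore fix $\tau=\tau(\delta)$ and $\eta_0(\delta)$ such that, for $\eta\le\eta_0$,
\begin{equation}\label{W2}
I+\Gamma(\nabla^2W)\Gamma\succeq(\delta/4)I\quad\text{everywhere.}
\end{equation}
Now define
\[
u(x,a,t)=\min_{e\in\HH}\Big\{W(x-\Gamma e,a,t)+\tfrac12|e|^2\Big\}.
\]
Taking $e=0$ shows that
\begin{equation}\label{uneg}
u(x,a,t)\le\ell(a-tH(x))\le0 .
\end{equation}
Also $u(x,a,0)=\ell(a)$. Write $J=|x|+|a|$ and $\varsigma=|\Gamma g|$. By \eqref{ball}, $\varsigma\le1-\delta$.

\begin{lem}\label{l2}
For $J=O(1)$, the derivatives of $u$ of order at most three are $O(1)$. In that range $|\nabla u|+|u_a|=O(J)$ and $u_t=O(J^2)$, and there is a constant $c_1>0$ such that
\begin{gather}
u_t+u_a\,G_0(x-\Sigma_0\nabla u)\le-c_1\eta J^2,\label{HJ}\\
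u(x,a,t)=-\frac{(a-t\ip gx)^2}{2(1-t^2\varsigma^2)}+O(\eta J^2+J^3).\label{quad}
\end{gather}
\end{lem}

\begin{pf}
By \eqref{W2} the function being minimized is strongly convex. Its unique minimizer satisfies $|e|\le(4/\delta)|\Gamma\nabla W(x,a,t)|=O(1)$ and $e=\Gamma\nabla W(v,a,t)$, where $v=x-\Gamma e$. The derivatives of $W$ up to order three are $O(1)$ on bounded sets. By \eqref{W2} and the implicit function theorem, $v$ is a smooth function of $(x,a,t)$ whose first two derivatives are $O(1)$. Since $e$ is a critical point,
\[
(\nabla u,u_a,u_t)(x,a,t)=(\nabla W,W_a,W_t)(v,a,t),\qquad v=x-\Sigma_0\nabla u .
\]
This bounds the derivatives of $u$. At $(x,a)=(0,0)$ the minimizer is $e=0$, so $u$, $\nabla u$ and $u_a$ vanish there for every $t$. This gives the bounds $O(J)$ and $O(J^2)$.

By \eqref{W1}, the left side of \eqref{HJ} is at most $\eta(\ell(y)-|v|^2)$. As $y$ is bounded, \eqref{ell} gives $\ell(y)\le-cy^2$ for a constant $c>0$. Further, $|a|\le|y|+O(|v|)$ and $|x|=|v+\Sigma_0\nabla W|=O(|v|+|a|)$. Thus $J=O(|y|+|v|)$, and \eqref{HJ} follows.

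Finally,
\[
W(v,a,t)=-\tfrac12(a-t\ip gv)^2+O\big(\eta(|v|+|a|)^2+(|v|+|a|)^3\big).
\]
If $W$ is replaced by this leading term, the minimum defining $u$ becomes the leading term of \eqref{quad}. Both minimizers are $O(J)$, which proves \eqref{quad}.
\end{pf}

Define $c(t)$ by
\begin{equation}\label{ct}
c(0)=0,\qquad c'(t)=\ip{\Sigma_0g}{\nabla u_a(0,0,t)}-\eta .
\end{equation}
By \eqref{quad}, $c'(t)=t\varsigma^2/(1-t^2\varsigma^2)+O(\eta)$, and so
\begin{equation}\label{c1eq}
c(1)=-\tfrac12\log(1-\varsigma^2)+O(\eta).
\end{equation}

\subsubsection*{Step 3. Leaving out four observations}

Let $\bar\xi$ and $\widehat\Sigma$ be the empirical mean and covariance of $\xi_1,\dots,\xi_N$. From now on $x=(\bar\xi-m_0)/\rho$.

We use Hoeffding's inequality in Hilbert space (Pinelis (1994)): the mean of $k$ independent centered vectors of norm at most $b$ has norm at least $z$ with probability at most $2e^{-kz^2/(2b^2)}$. Apply it to $\xi$ and to $\xi\otimes\xi$. It provides $R=R(\delta)$ such that, for large $n$, each of the events
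\[
\mathcal E=\{|m_0-m|+\|\Sigma_0-\Sigma\|\le R\rho\}
\quad\text{and}\quad
\{|\bar\xi-m|+\|\widehat\Sigma-\Sigma\|\le R\rho\}
\]
fails with probability at most $e^{-r^2}$. Hence, given a pilot in $\mathcal E$, the observable event
\[
\mathcal G=\{|x|\le2R,\ \|\widehat\Sigma-\Sigma_0\|\le2R\rho\}
\]
fails with probability at most $e^{-r^2}$.

The function
\[
U(z_1,z_2,z_3,z_4)=\ip{z_1^1-z_1^2\otimes z_2^3}{z_3^1-z_3^2\otimes z_4^3}
\]
on $\HH^4$ is affine in each argument, and $U(z,z,z,z)=F(z)$. For $I=(i_1,\dots,i_4)\in\{1,\dots,N\}^4$, put $d_i=\xi_i-\bar\xi$, $\rho_1=\rho N/(N-4)$ and
\[
\kappa_I=\frac{U(\xi_{i_1},\dots,\xi_{i_4})-F(m_0)}{rs},\qquad
D_I=\rho_1\sum_{k=1}^4d_{i_k},\qquad x_I=x-r^{-2}D_I .
\]
Then $\kappa_I=O(\rho^{-2})$ and $|D_I|=O(\rho)$. If the four indices are distinct, $m_0+\rho x_I$ is the mean of the other $N-4$ observations. In that case, given the pilot,
\begin{equation}\label{indep}
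\kappa_I\text{ is independent of }x_I\text{ and has mean }G_P:=\frac{Q(P)-F(m_0)}{rs}.
\end{equation}
Let $\Av$ denote the average over quadruples of distinct indices. For an array bounded by $b$, it differs from the average over all quadruples by at most $12b/N=12b\rho^2/r^2$. Define
\[
M(\omega)=N^{-4}\sum_I\kappa_Ie^{-\ip\omega{D_I}},\qquad\omega\in\HH .
\]

\begin{lem}\label{l3}
Suppose $|x|+|\omega|=O(1)$. Then $M(\omega)$ and $\nabla M(\omega)$ are $O(1)$. On $\mathcal G$,
\begin{align*}
M(\omega)&=G_0(x-\Sigma_0\omega)+o(|x|+|\omega|),\\
\nabla M(\omega)&=-\Sigma_0\nabla G_0(x-\Sigma_0\omega)+o(1).
\end{align*}
Moreover, whether or not $\mathcal G$ holds, $\Av\kappa_If(x_I)=O(b)$ for any $f:\HH\to\mathbb R$ which is bounded by $b$ together with its first two derivatives.
\end{lem}

\begin{pf}
Let $Z(\omega)=N^{-1}\sum_ie^{-\rho_1\ip\omega{d_i}}$. Let $\rho S(\omega)$ be the mean of the $d_i$ under weights proportional to $e^{-\rho_1\ip\omega{d_i}}$. Since $U$ is affine in each argument,
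\[
M(\omega)=Z(\omega)^4\,G(x+S(\omega)).
\]
We have $Z=1+O(\rho)$, $\nabla Z=O(\rho)$ and $S(0)=0$. The derivative of $S$ is $-\rho_1/\rho$ times the weighted covariance of the $d_i$, and so equals $-\widehat\Sigma+O(\rho)$. Together with the bound on $G-G_0$, this proves the boundedness and the formula for $\nabla M$. Integrating that formula from $M(0)=G(x)=G_0(x)+O(\rho|x|^2)$ gives the formula for $M$.

For the last claim, passing to all quadruples costs $O(br^{-2})$. By Taylor's formula, the average over all quadruples is
\[
f(x)M(0)+r^{-2}\ip{\nabla f(x)}{\nabla M(0)}+O(br^{-4}),
\]
which is $O(b)$.
\end{pf}

Fix a smooth radial function $\chi_0:\HH\to[0,1]$ that equals $1$ on the ball of radius $2R+1$ and vanishes outside the ball of radius $2R+2$. Fix a constant $A$ that exceeds $2+|G|+|H|$ on the latter ball. Define
\begin{align*}
p(v,a,t)&=\frac r{\sqrt{2\pi}}\,\chi_0(v)\exp\big(r^2u(v,a,t)+c(t)\big),\\
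\bar p(a)&=\Av\,p(x_I,a,1),\\
q(a,t)&=-\Av\big[p_t(x_I,a,t)+\kappa_I\,p_a(x_I,a,t)\big].
\end{align*}
For large $n$, $\bar p$ and $q$ vanish when $|x|>2R+3$. By \eqref{ell} and \eqref{uneg}, $u\le0$ everywhere, and $u(\cdot,\pm A,t)\le-1$ on the support of $\chi_0$. Lemmas \ref{l2} and \ref{l3} therefore give, for all data and $|a|\le A$,
\begin{equation}\label{crude}
\bar p(a)+|q(a,t)|=O(r^7),\qquad\Av\kappa_I\,p(x_I,\pm A,t)=O(r^5e^{-r^2}).
\end{equation}

\subsubsection*{Step 4. Positivity}

\begin{lem}\label{l4}
For fixed $\eta\in(0,\eta_0]$ and all large $n$, on $\mathcal G$ we have $q\ge0$ on $[-A,A]\times[0,1]$.
\end{lem}

\begin{pf}
On $\mathcal G$, $\chi_0$ equals $1$ at $x$ and at every $x_I$. A function written without an argument is evaluated at $(x,a,t)$. Since $|x_I-x|=O(\rho r^{-2})$, Lemma \ref{l2} gives
\begin{align*}
p(x_I,a,t)&=p\;e^{-\ip{\nabla u}{D_I}}\big(1+O(\rho^2r^{-2})\big),\\
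r^2u_a(x_I,a,t)&=r^2u_a-\ip{\nabla u_a}{D_I}+O(\rho^2r^{-2}),\\
r^2u_t(x_I,a,t)&=r^2u_t+O(\rho).
\end{align*}
Recall that $\kappa_I=O(\rho^{-2})$, $u_a=O(J)$ and $u_t=O(J^2)$. It follows that
\begin{align*}
p_t(x_I,a,t)/p&=r^2u_t+c'(t)+O\big(\rho(1+r^2J^2)\big),\\
\kappa_I\,p_a(x_I,a,t)/p&=\kappa_Ie^{-\ip{\nabla u}{D_I}}\big(r^2u_a-\ip{\nabla u_a}{D_I}\big)+O(J+r^{-2}).
\end{align*}
The main term in the second line is $O(\rho^{-2}(r^2J+1))$. Averaging it over all quadruples instead of distinct ones therefore adds another error $O(J+r^{-2})$. Since $J\le(1+r^2J^2)/r$, all these errors are $o(1+r^2J^2)$. Thus
\[
-q/p=r^2\big[u_t+u_aM(\nabla u)\big]+c'(t)+\ip{\nabla M(\nabla u)}{\nabla u_a}+o(1+r^2J^2).
\]
By Lemma \ref{l3} and \eqref{HJ}, the bracket is at most $-c_1\eta J^2+o(J^2)$. By Lemmas \ref{l2} and \ref{l3},
\[
\ip{\nabla M(\nabla u)}{\nabla u_a}=-\ip{\Sigma_0g}{\nabla u_a(0,0,t)}+O(J)+o(1).
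\]
With \eqref{ct} we obtain
\[
-q/p\le-\eta(1+c_1r^2J^2)+o(1+r^2J^2),
\]
which is negative for large $n$.
\end{pf}

\subsubsection*{Step 5. The Wald pair and the law of its statistic}

Put
\[
\phi(a)=\frac r{\sqrt{2\pi}}e^{-r^2a^2/2},\qquad\psi(a)=\frac r{\sqrt{2\pi}}e^{r^2\ell(a)}.
\]
Then $p(v,a,0)=\chi_0(v)\psi(a)$. By \eqref{ell}, $\psi\le\phi$ on $[-1,1]$. Both $\phi$ and $\psi$ have mass $O(\eps_n/r)$ outside $[-1,1]$.

On $\mathcal G$, define a measure on $[-A,A]\times[0,1]$ as the sum of three parts:
\begin{itemize}
\item the density $(\phi-\psi)\mathbf 1_{[-1,1]}$ on the segment $t=0$;
\item the density $q$ on the strip $0<t<1$;
\item the density $\bar p$ on the segment $t=1$.
\end{itemize}
It is nonnegative by Lemma \ref{l4}. Integrating the definition of $q$ and using \eqref{crude} gives
\[
\int_{-A}^A\bar p\,da+\int_0^1\!\!\int_{-A}^Aq\,da\,dt=\int_{-A}^A\psi\,da+O(r^5e^{-r^2}).
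\]
So the total mass is at most $1+o(\eps_n)$. Divide the measure by $1+\eps_n/4$. For large $n$ the result is a subprobability measure.

On $\mathcal G$, draw $(a,t)$ from this subprobability measure and set
\[
\widehat s_n=\begin{cases}s/t&\text{if }t>0,\\ e^{r^2}&\text{if }t=0,\end{cases}
\qquad\qquad\widehat Q_n=F(m_0)+ra\,\widehat s_n .
\]
With the remaining probability, or if $\mathcal G$ fails, set $(\widehat Q_n,\widehat s_n)=(0,1)$. When $t>0$,
\begin{equation}\label{pivot}
T_n(P)/r=a-tG_P .
\end{equation}

Condition on a pilot in $\mathcal E$. Then $G_P=G((m-m_0)/\rho)$ satisfies $|G_P|\le A-2$. By \eqref{indep}, for any $I$ with distinct indices,
\[
\E\,q(y+tG_P,t)=-\frac d{dt}\,\E\,p(x_I,y+tG_P,t).
\]
Integration in $t$ gives the exact identity
\begin{equation}\label{key}
\E\Big[\bar p(y+G_P)+\int_0^1q(y+tG_P,t)\,dt\Big]=\psi(y)\,\E\chi_0(x_I).
\end{equation}
For $|y|\le1$, all the points $y+tG_P$ lie in $[-A,A]$. By \eqref{crude}, inserting $\mathbf 1_{\mathcal G}$ in the left side changes it by $O(r^7e^{-r^2})$. Also $\E\chi_0(x_I)=1-O(e^{-r^2})$. By \eqref{pivot} and \eqref{key}, the draws with $t>0$ thus contribute to the law of $T_n(P)/r$ a density which on $[-1,1]$ equals
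\[
\frac{\psi(y)+O(r^7e^{-r^2})}{1+\eps_n/4}.
\]

The draws with $t=0$ contribute $\Pp(\mathcal G)(\phi-\psi)\mathbf 1_{[-1,1]}/(1+\eps_n/4)$, translated by at most $e^{-r^2}/r$. Since $\phi$ and $\psi$ are unimodal, this function has total variation $O(r)$. The translation therefore changes it by $O(e^{-r^2})$ in $L^1$.

Add the two contributions, and recall that $r^7e^{-r^2}=o(\eps_n)$ and $\Pp(\mathcal E^c)\le e^{-r^2}$. Uniformly over Borel sets $B$, we obtain
\[
\Pp_P\big(T_n(P)/r\in B\big)\ge\int_B\phi(y)\,dy-\eps_n/4-o(\eps_n).
\]
Applying this to $B$ and to its complement proves (i).

\subsubsection*{Step 6. The size of the standard error}

We first show that $t=1$ with high probability. Unconditionally, $\E|rx|^2=N\,\E|\bar\xi-m_0|^2=O(1)$. So there is $R_1=R_1(\delta)$ with $\Pp_P(r|x|>R_1)\le\delta/4$. When $r|x|\le R_1$, the law $\mathcal N(\ip g{rx},1-\varsigma^2)$ gives mass at least $1-\delta/4$ to an interval $[-R_2,R_2]$, where $R_2=R_2(\delta)$.

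On $\mathcal G\cap\{r|x|\le R_1\}$ and for $|z|\le R_2$, use \eqref{quad}, \eqref{c1eq} and $r|x_I-x|=o(1)$. They show that $r^{-1}\bar p(z/r)$ equals the density of that normal law at $z$, multiplied by $e^{O(\eta)+o(1)}$. We now fix $\eta\le\eta_0$ so small that this factor is at least $1-\delta/4$ for large $n$. Then, for large $n$ and all $P\in\mathscr P$,
\[
\Pp_P(\widehat s_n=s)\ge1-\delta .
\]

It remains to compare $s$ with $s_n(P)$. Let $\Omega_0=L\Sigma_0L^*$. Uniformly over $\mathscr P$,
\[
|\theta_0-\theta|=O_p(n^{-1/2}),\qquad
\|\Omega_0^{1/2}-\Omega^{1/2}\|\le\|\Omega_0-\Omega\|^{1/2}=O_p(n^{-1/4}).
\]
Replacing $\widehat P$ by $P$ therefore changes $\tilde s$ and $\tilde b$ by $O_p(n^{-1}+n^{-1/4}b_n)$. This is $o_p(b_n)$ because $b_n\ge r/n$. Finally, $N/n\to1-\delta$ and $s_n\le4b_n$. Hence $|s-s_n(P)|\le C_0\delta b_n(P)$ with probability tending to one uniformly, for an absolute constant $C_0$. This proves \eqref{goal} and the theorem. \hfill$\square$

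\subsection{Proof of Corollary \ref{c1}}

In case (a), $s_n=\lambda(P)r/n$ and $b_n=r/n$. In case (b), \eqref{sandwich} and $(\mathscr C_2)$ give $\sqrt n\,s_n\to\sigma(P)$, and $b_n=O(s_n)$. In both cases $\widehat s_n/s_n\to1$ in probability by Theorem \ref{t3}, and Slutsky's theorem gives the stated limits.

In case (c), $\sqrt{Q(P_n)/n}=O(\sqrt r/n)$. Hence $s_n\sim\lambda r/n$ and $b_n\sim r/n$. Write
\[
\widehat Q_n/\widehat s_n=T_n(P_n)+Q(P_n)/\widehat s_n .
\]
The first term tends in distribution to $\mathcal N(0,1)$. By Theorem \ref{t2}, the second is at most $h/\lambda+o_p(1)$. For the pair of Theorem \ref{t3} it equals $h/\lambda+o_p(1)$. \hfill$\square$

\section*{References}

{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Ahmad, I.A. (1993). Modification of some goodness-of-fit statistics to yield asymptotically normal null distributions. \emph{Biometrika} 80, 466--472.
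\item Bahadur, R.R. (1960). On the asymptotic efficiency of tests and estimates. \emph{Sankhy\=a} 22, 229--252.
\item Balogoun, A.S.K., Nkiet, G.M., Ogouyandjou, C. (2021). Asymptotic normality of a generalized maximum mean discrepancy estimator. \emph{Statist. Probab. Lett.} 169.
\item Bei, X., Navjeevan, M. (2026). Inference under first-order degeneracy. arXiv:2602.07377.
\item Brown, L.D., Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24, 2524--2535.
\item Kim, I., Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli} 30, 683--711.
\item Lai, T., Zhang, Z., Wang, Y. (2021). A kernel-based measure for conditional mean dependence. \emph{Comput. Statist. Data Anal.} 160.
\item Laumann, F., Liu, Z., Barahona, M. (2026). A martingale kernel independence test. arXiv:2605.22549.
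\item Lee, C.E., Zhang, X., Shao, X. (2020). Testing conditional mean independence for functional data. \emph{Biometrika} 107, 331--346.
\item LeMinh, T. (2026). Uniform inference for U-statistics of exchangeable arrays under degeneracy. arXiv:2611.11388.
\item Lou, M., Bresler, G., Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.
\item Lou, M., Bresler, G., Pananjady, A. (2025). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.
\item Makigusa, N., Naito, K. (2020). Asymptotic normality of a consistent estimator of maximum mean discrepancy in Hilbert space. \emph{Statist. Probab. Lett.} 156.
\item Manfoumbi Djonguet, T.K., Nkiet, G.M. (2022). Asymptotic normality of an estimator of kernel-based conditional mean dependence measure. arXiv preprint, July 2022.
\item Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. \emph{Econometrica} 89, 2143--2188.
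\item Mor\'e, J.J., Sorensen, D.C. (1983). Computing a trust region step. \emph{SIAM J. Sci. Statist. Comput.} 4, 553--572.
\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.
\item Schennach, S.M., Wilhelm, D. (2017). A simple parametric model selection test. \emph{J. Amer. Statist. Assoc.} 112, 1663--1674.
\item Shao, X., Zhang, J. (2014). Martingale difference correlation and its use in high-dimensional variable screening. \emph{J. Amer. Statist. Assoc.} 109, 1302--1318.
\item Shekhar, S., Kim, I., Ramdas, A. (2023). A permutation-free kernel independence test. \emph{J. Mach. Learn. Res.} 24.
\item Williamson, B.D., Gilbert, P.B., Simon, N.R., Carone, M. (2023). A general framework for inference on algorithm-agnostic variable importance. \emph{J. Amer. Statist. Assoc.} 118, 1645--1658.
\end{list}}

\end{document}
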